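# Linear operators that keep the duality map monotone, with an application to Lebesgue and Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a smooth real Banach space with normalized duality map $J$. We ask which bounded linear operators $T$ make $T^*J$ monotone, that is, which of them are d-accretive. We prove that their resolvents span an algebra which, in a natural norm, is isometrically an algebra of Hilbert space operators. Consequently, every such $T$ satisfies von Neumann's inequality on the half-plane with constant one. If $X$ is separable and reflexive, the algebra is weak\* closed and acts on a separable Hilbert space. Conversely, for $1<p<2$, every unital weak\* closed algebra on a separable real Hilbert space arises, up to isomorphism, from a subspace of $L_p[0,1]$. As an application, we find all densely defined linear d-accretive operators on two classical spaces, for $1<p<\infty$ and $p\ne2$. On $L_p(\mu)$, with $\mu$ $\sigma$-finite, they are the multiplications by nonnegative weights satisfying an explicit oscillation bound. On the Sobolev spaces of a bounded connected open set, they are the nonnegative scalars.

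**MSC:** 47H05; 47H06; 47A25; 47L30; 46B20

**Keywords:** Duality map; $J$-pseudo-contractive maps; d-accretive operators; von Neumann's inequality; Operator algebras

## 1 Introduction

Let $X\neq\{0\}$ be a smooth real Banach space with dual $X^*$, and let $J:X\to X^*$ be its normalized duality map. A map $A:X\to X^*$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in X$.

For a map $T$ with domain and range in $X$, this condition has two analogues. The first is *accretivity*, $\langle Tx-Ty,J(x-y)\rangle\ge0$, which goes back to Browder [1] and Kato [2] in 1967. The second, studied by Alber and Reich [3] in 1994, is *d-accretivity*:

$$\langle Tx-Ty,Jx-Jy\rangle\ge0\quad\text{for all }x,y\in D(T).\tag{1.1}$$

In 2008, Zegeye [4] attached to a monotone map $A$ the map $J-A$, which Chidume and Idu [5] called *$J$-pseudo-contractive* in 2016. Its set $F_J(J-A)$ of *$J$-fixed points* is the zero set of $A$.

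In 2021, Bello and Nnakwe [6] proposed an algorithm for approximating such points. They illustrated it in $L_p[0,1]$, $1<p\le2$, with the map

$$(Bx)(t)=(1+t)Jx(t),\tag{1.2}$$

whose monotonicity is asserted there without proof. This example suggests the following problem:

$$\text{find all bounded linear operators }T\text{ on }X\text{ for which }T^*J\text{ is monotone.}\tag{1.3}$$

These are exactly the bounded linear solutions of (1.1). In a Hilbert space, they are the bounded accretive linear operators. We know of no earlier description of them in other spaces.

Two lines of earlier work are related to our answer. The first begins in 1951 with von Neumann's inequality [7] for contractions of a Hilbert space. In 1957, Foiaş [8] showed that a complex Banach space in which all contractions satisfy this inequality is a Hilbert space. More recently, Kalton, Lorist and Weis [9] represented suitably bounded families of Banach space operators on Hilbert spaces, up to constants.

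The second concerns differential systems. In 2006, Cialdea and Maz'ya [10] tested matrices against the map $\xi\mapsto|\xi|^{p-2}\xi$ of Euclidean space. A special case of their result reads as follows.

**Theorem 1.1** ([10]) *Let $1<p<\infty$, and let $T$ be a real symmetric positive definite matrix with extreme eigenvalues $\lambda_-$ and $\lambda_+$. The operator $u\mapsto(Tu')'$ is $L^p$-dissipative if and only if*

$$\Big(\frac12-\frac1p\Big)^2(\lambda_-+\lambda_+)^2\le\lambda_-\lambda_+.$$

We show that problem (1.3) is governed, in every smooth space, by an algebra of Hilbert space operators (Theorem 3.1). This gives von Neumann's inequality for all its solutions (Corollary 3.2). We then determine, up to arbitrarily small distortion, which algebras occur for separable reflexive spaces (Theorem 3.3). We also describe the corresponding $J$-fixed point sets in smooth reflexive spaces (Theorem 3.4).

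Finally, for $1<p<\infty$ and $p\ne2$, we solve the problem explicitly in $L_p(\mu)$ with $\mu$ $\sigma$-finite, and in $W^m_p(\Omega)$ with $\Omega$ bounded and connected (Theorems 4.2 and 4.3). In particular, for $1<p\le2$, the map (1.2) is monotone exactly when $p\ge18-12\sqrt2$.

## 2 Preliminaries

All spaces are real, and smoothness is assumed only where stated. We write $\mathcal L(X)$ for the bounded linear operators on $X$, and WOT for the weak operator topology. Hilbert norms and inner products are denoted by $|\cdot|$ and $(\cdot\,|\,\cdot)$.

Put $f=\frac12\|\cdot\|^2$. If $X$ is smooth, $J$ is the Gâteaux derivative of $f$ and is norm-to-weak\* continuous. Define

$$\Phi(x,h)=f(x+h)+f(x-h),$$

$$\Delta(x;u,v)=f(x+u+v)-f(x+u)-f(x+v)+f(x).$$

We shall use the identity

$$\Delta(0;u,v)=-\Delta(v;u,-v)=\tfrac12\big(\|u+v\|^2-\|u\|^2-\|v\|^2\big).\tag{2.1}$$

**Definition 2.1** Let $X$ be smooth. We denote by $\mathcal M(X)$ the convex cone of all $T\in\mathcal L(X)$ satisfying (1.1). A densely defined linear operator $T$ is *m-d-accretive* if it satisfies (1.1) and $I+T$ is onto.

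**Definition 2.2** For $h,k\in X$, write $k\preceq h$ if $\Phi(x,k)\le\Phi(x,h)$ for all $x\in X$. Set

$$\mathcal S(X)=\{S\in\mathcal L(X):Sh\preceq h\text{ for all }h\in X\},$$

$$\mathcal A(X)=\bigcup_{\lambda>0}\lambda\mathcal S(X),\qquad\|S\|_{\mathcal A}=\inf\{\lambda>0:S\in\lambda\mathcal S(X)\}.$$

With $\max\|x\pm h\|$ in place of $\Phi(x,h)$, this construction gives the centralizer of Alfsen and Effros [11]; see [12] for an operator space counterpart. The following properties are immediate.

$(P_1)$ The relation $\preceq$ is reflexive, transitive and closed.

$(P_2)$ If $k\preceq h$, then $\|k\|\le\|h\|$ and $tk\preceq th$ for all $t\in\mathbb R$.

$(P_3)$ The set $\{k:k\preceq h\}$ is symmetric, convex and weakly closed.

Thus $\mathcal S(X)$ is an absolutely convex, WOT-closed semigroup of contractions containing $I$. It follows that $\mathcal A(X)$ is a unital Banach algebra with closed unit ball $\mathcal S(X)$, and that $\|S\|\le\|S\|_{\mathcal A}$.

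**Lemma 2.3** *For $u,v\in X$, the following are equivalent:*

(a) $u-v\preceq u+v$;

(b) $\Delta(x;su,tv)\ge0$ *for all $x\in X$ and $s,t\ge0$.*

*If $X$ is smooth, they are also equivalent to*

(c) $\langle v,J(x+u)-Jx\rangle\ge0$ *for all $x\in X$.*

*Proof* We have $\Phi(x,u+v)-\Phi(x,u-v)=\Delta(x-u-v;2u,2v)$, so (b) implies (a). By homogeneity, (a) is equivalent, for each fixed $r>0$, to $\Delta(\,\cdot\,;ru,rv)\ge0$. For positive integers $i,j,n$, the function $\Delta(\,\cdot\,;iu/n,jv/n)$ is a sum of $ij$ translates of $\Delta(\,\cdot\,;u/n,v/n)$. Hence (a) implies (b) by continuity.

Dividing $\Delta(x;u,tv)\ge0$ by $t$ and letting $t\downarrow0$ gives (c). Conversely, (c) gives

$$\Delta(x;u,v)=\int_0^1\langle v,J(x+tv+u)-J(x+tv)\rangle\,dt\ge0$$

for all $x$, and hence (a). □

We call such a pair $(u,v)$ *acute*. Acuteness is symmetric. It is preserved by limits and by multiplying either vector by a positive number. When $I+T$ has a bounded inverse on $X$, we put

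$$C(T)=(I-T)(I+T)^{-1}=2(I+T)^{-1}-I.$$

**Lemma 2.4** *Let $X$ be smooth, and let $T$ be linear and densely defined.*

1. *$T$ is d-accretive if and only if $(u,Tu)$ is acute for all $u\in D(T)$.*
2. *$T$ is m-d-accretive if and only if $I+T$ has a bounded inverse on $X$ and $C(T)\in\mathcal S(X)$.*
3. *Every element of $\mathcal M(X)$ is m-d-accretive and lies in the operator norm closure of $\mathcal A(X)$.*
4. *$\mathcal A(X)$ is the linear span of $\{(I+T)^{-1}:T\in\mathcal M(X)\}$.*

*Proof* Inequality (1.1) is Lemma 2.3(c) for the pairs $(u,Tu)$, with $x$ restricted to $D(T)$. Density and the continuity of $J$ remove this restriction, which proves 1. Thus (1.1) means that $(I-T)u\preceq(I+T)u$ on $D(T)$. By $(P_2)$ this forces $\|u\|\le\|(I+T)u\|$, and 2 follows.

If $T\in\mathcal M(X)$, then $\|(I+\lambda T)u\|\ge\|u\|$ for all $\lambda\ge0$. By the method of continuity, all these operators are invertible. By 2, their inverses $\frac12(I+C(\lambda T))$ belong to $\mathcal S(X)$. Moreover, $\lambda^{-1}(I-(I+\lambda T)^{-1})\to T$ in norm as $\lambda\downarrow0$. This proves 3 and one inclusion in 4.

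For the other inclusion, let $S\in\frac12\mathcal S(X)$ and $T=C(S)$. Then $C(T)=S$, so $T\in\mathcal M(X)$ and $S=2(I+T)^{-1}-(I+0)^{-1}$. □

*Remark 1* Let $X$ be smooth and let $T\in\mathcal L(X)$ have dense range. The same argument shows that $JT$ is monotone exactly when all pairs $(Tu,u)$ are acute. Hence $JT$ is monotone if and only if $T^*J$ is.

**Lemma 2.5** ([7]) *If $U$ is a linear contraction of a Hilbert space and $G$ is a power series with real coefficients and radius of convergence greater than one, then $\|G(U)\|\le\sup_{\zeta\in\mathbb C,\,|\zeta|<1}|G(\zeta)|$.*

**Lemma 2.6** ([13]) *If $1<p<2$ and $a,b\in\mathbb R$, then*

$$\tfrac12\big(|a+b|^p+|a-b|^p\big)\ge\big(|a|^2+(p-1)|b|^2\big)^{p/2}.$$

This inequality also holds for $a,b$ in a Hilbert space. Indeed, for fixed $|a|$ and $|b|$, its left side is an even concave function of $(a\,|\,b)$, so it is smallest for collinear vectors.

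The first part of the next lemma adapts the usual proof of the two-uniform convexity of $L_p$; see [14].

**Lemma 2.7** *Let $1<p<2$, let $H$ be a Hilbert space, and let $X$ be a closed subspace of $L_p(\mu;H)$. For $h,k\in X$:*

1. *if $|k|\le\sqrt{p-1}\,|h|$ almost everywhere, then $k\preceq h$;*
2. *if $k\preceq h$, then $k=0$ almost everywhere on $Z=\{h=0\}$.*

*Proof* For 1, apply in turn the power mean inequality, Lemma 2.6, the parallelogram law and the reverse Minkowski inequality in $L_{p/2}$:

$$\begin{aligned}\Phi(x,h)&\ge\Big(\frac{\|x+h\|^p+\|x-h\|^p}2\Big)^{2/p}\ge\big\||x|^2+|k|^2\big\|_{p/2}\\&=\tfrac12\big\||x+k|^2+|x-k|^2\big\|_{p/2}\ge\Phi(x,k).\end{aligned}$$

For 2, convexity outside $Z$ and $(P_2)$ give, for $t>0$,

$$\|h\|^p+t^p\int_Z|k|^p\,d\mu\le\frac{\|h+tk\|^p+\|h-tk\|^p}2\le\Phi(h,th)^{p/2}=(1+t^2)^{p/2}\|h\|^p.$$

Subtract $\|h\|^p$, divide by $t^p$ and let $t\downarrow0$. □

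**Lemma 2.8** *Let $2<p<\infty$, and let $X$ be a closed subspace of $L_p(\mu)$. Put $Q_x(u)=\int|x|^{p-2}u^2\,d\mu$. If $k\preceq h$ in $X$, then $Q_x(k)\le(p-1)Q_x(h)$ for all $x\in X$.*

*Proof* We may take $\|x\|=1$. The second derivative of $t\mapsto f(x+tu)$ at zero is

$$(p-1)Q_x(u)-(p-2)\Big(\int|x|^{p-2}xu\,d\mu\Big)^2.$$

By the Cauchy–Schwarz inequality, it lies between $Q_x(u)$ and $(p-1)Q_x(u)$. By $(P_2)$, its value for $u=k$ is at most its value for $u=h$. □

## 3 Main results

**Theorem 3.1** *Let $X$ be a real Banach space. There are a real Hilbert space $K$ and a unital algebra homomorphism $\pi:\mathcal A(X)\to\mathcal L(K)$ with the following properties.*

(a) $\|\pi(S)\|=\|S\|_{\mathcal A}$ *for all $S\in\mathcal A(X)$.*

(b) *If $X$ is reflexive, the range of $\pi$ is weak\* closed. If $X$ is also separable, $K$ can be taken separable.*

(c) *Let $X$ be smooth. A densely defined linear operator $T$ is m-d-accretive if and only if $(I+T)^{-1}$ exists, belongs to $\mathcal A(X)$, and has firmly nonexpansive image under $\pi$. An operator $T\in\mathcal A(X)$ is d-accretive if and only if $\pi(T)$ is monotone.*

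The proof produces inner products from a convex function on finite-dimensional subspaces, which is a known device; see, for example, [15]. The quotient in Step 2 follows the idea of Simon's regular part of a quadratic form [16].

*Proof* There are five steps.

*Step 1. A quadratic form attached to a triple $\gamma=(x,h,k)\in X^3$.*

Put $a=h+k$ and $b=h-k$. Consider the pairs $i=(E,\varepsilon)$, where $E$ is a finite-dimensional subspace containing $x,h,k$ and $0<\varepsilon\le1$. Direct them by increasing $E$ and decreasing $\varepsilon$.

Let $f_i$ be the convolution of $f|_E$ with a smooth probability density on $E$ supported in the ball of radius $\varepsilon$. Then $f_i$ is smooth and convex, $f_i\to f$ pointwise, and

$$|Df_i(y)v|\le(\|y\|+1)\|v\|\quad\text{for }y,v\in E.$$

If $u,v\in E$ and $u\preceq v$, then $(P_2)$ and convolution give

$$f_i(y+tu)+f_i(y-tu)\le f_i(y+tv)+f_i(y-tv).$$

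Expanding at $t=0$, we obtain

$$D^2f_i(y)(u,u)\le D^2f_i(y)(v,v)\quad\text{for all }y\in E.\tag{3.1}$$

Define a positive semidefinite symmetric form on $E$ by

$$q_i(u,v)=\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}D^2f_i(x+sa+tb)(u,v)\,ds\,dt.$$

Integration in both variables gives

$$q_i(h,h)-q_i(k,k)=q_i(a,b)=f_i(x+h)+f_i(x-h)-f_i(x+k)-f_i(x-k).\tag{3.2}$$

Integration in $s$ alone gives

$$q_i(a,v)=\int_{-1/2}^{1/2}\big[Df_i(x+\tfrac a2+tb)-Df_i(x-\tfrac a2+tb)\big]v\,dt,$$

and there is a similar formula for $q_i(b,v)$. Since $h=(a+b)/2$ and $k=(a-b)/2$, there is a constant $c$, independent of $i$, such that

$$|q_i(h,v)|+|q_i(k,v)|\le c\|v\|\quad\text{for all }v\in E.\tag{3.3}$$

Let $\mathcal U$ be an ultrafilter containing the tails of the directed set. Every $v\in X$ eventually belongs to $E$, so we may define

$$V=\{v\in X:\lim_{\mathcal U}q_i(v,v)<\infty\},\qquad q(u,v)=\lim_{\mathcal U}q_i(u,v)\quad(u,v\in V).$$

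By the Cauchy–Schwarz inequality, $V$ is a linear subspace and $q$ is a finite positive semidefinite form on it. By (3.3), $h,k\in V$, and (3.3) holds for $q$ on $V$. By (3.2),

$$q(h,h)-q(k,k)=\Phi(x,h)-\Phi(x,k).\tag{3.4}$$

By (3.1), every $S\in\mathcal S(X)$ maps $V$ into $V$ and satisfies $q(Sv,Sv)\le q(v,v)$.

*Step 2. A representation attached to $\gamma$.*

Let $K_0$ be the Hilbert space obtained by completing $(V,q)$ modulo its null vectors, and let $\iota:V\to K_0$ be the canonical map. The formula $\pi_0(S)\iota v=\iota Sv$ defines a contractive unital homomorphism $\pi_0:\mathcal A(X)\to\mathcal L(K_0)$.

Let $\Gamma$ be the closure of the graph of $\iota$ in $X\times K_0$, and put $N=\{\xi:(0,\xi)\in\Gamma\}$. The operator $S\times\pi_0(S)$ preserves $\Gamma$, so $\pi_0(S)$ preserves the closed subspace $N$. Hence $\pi_0$ induces a contractive unital representation $\pi_\gamma$ on $K_\gamma=K_0/N$.

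Write $[v]=\iota v+N$. By (3.3), both $\iota h$ and $\iota k$ are orthogonal to $N$. Therefore (3.4) becomes

$$|[h]|^2-|[k]|^2=\Phi(x,h)-\Phi(x,k).\tag{3.5}$$

*Claim.* The restriction of $\pi_\gamma$ to $\mathcal S(X)$ is WOT-continuous.

Let $S_\alpha\to S$ in the WOT within $\mathcal S(X)$, and let $v\in V$. The net $\iota S_\alpha v$ is bounded. Since $\Gamma$ is weakly closed, each weak cluster point $\xi$ of this net satisfies $(Sv,\xi)\in\Gamma$. Thus $\xi-\iota Sv\in N$. It follows that $[S_\alpha v]\rightharpoonup[Sv]$. The vectors $[v]$ are dense in $K_\gamma$, which proves the claim.

*Step 3. Proof of* (a).

Let $\pi=\bigoplus_\gamma\pi_\gamma$ act on $K=\bigoplus_\gamma K_\gamma$. This representation is contractive, and it is WOT-continuous on $\mathcal S(X)$. Suppose that $S\in\mathcal A(X)$ and $\|\pi(S)\|\le1$. Applying (3.5) with $\gamma=(x,h,Sh)$ gives

$$\Phi(x,h)-\Phi(x,Sh)=|[h]|^2-|\pi_\gamma(S)[h]|^2\ge0.$$

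As $x$ and $h$ are arbitrary, $S\in\mathcal S(X)$. Hence $\pi$ is isometric.

*Step 4. Proof of* (b).

If $X$ is reflexive, the unit ball of $\mathcal L(X)$ is WOT-compact, and so is $\mathcal S(X)$. Thus the unit ball $\pi(\mathcal S(X))$ of the range of $\pi$ is WOT-compact, and hence weak\* compact. By the Krein–Šmulian theorem, the range is weak\* closed.

If $X$ is also separable, $\mathcal S(X)$ is compact and metrizable. The continuous functions $S\mapsto(\pi(S)\xi\,|\,\eta)$ on it, with $|\xi|,|\eta|\le1$, therefore contain a uniformly dense sequence, given by pairs $(\xi_n,\eta_n)$.

Let $K'$ be the closed span of the sets $\pi(\mathcal S(X))\xi_n$. Each of these sets is weakly separable, so $K'$ is separable. Moreover, $K'$ is invariant and contains every $\xi_n$. For $S\in\mathcal S(X)$,

$$\|\pi(S)|_{K'}\|\ge\sup_n(\pi(S)\xi_n\,|\,\eta_n)=\|\pi(S)\|.$$

The restriction to $K'$ is thus isometric and WOT-continuous on $\mathcal S(X)$. We may replace $\pi$ by it.

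*Step 5. Proof of* (c).

A linear operator $R$ on a Hilbert space is firmly nonexpansive exactly when $\|2R-I\|\le1$. The first assertion therefore follows from (a) and Lemma 2.4(2).

For the second, rescale $T$ so that $\|T\|_{\mathcal A}<1$. Then $I+T$ is invertible in $\mathcal A(X)$. Hence $T$ is d-accretive exactly when $\|C(\pi(T))\|\le1$. This says that $|\xi-\pi(T)\xi|\le|\xi+\pi(T)\xi|$ for all $\xi$, which is the monotonicity of $\pi(T)$. □

Let $g$ be a rational function with real coefficients that is bounded on $\{\operatorname{Re}z>0\}$. Then $G(\zeta)=g\big(\frac{1-\zeta}{1+\zeta}\big)$ has no pole in the closed unit disc. For an m-d-accretive linear operator $T$, the operator $g(T)$ is given by the convergent power series $G(C(T))$.

**Corollary 3.2** *Let $X$ be a smooth real Banach space, let $T$ be a densely defined linear m-d-accretive operator, and let $g$ be as above. Then*

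$$\|g(T)\|\le\|g(T)\|_{\mathcal A}\le\sup_{\operatorname{Re}z>0}|g(z)|.$$

*If $\operatorname{Re}g\ge0$ on this half-plane, then $g(T)\in\mathcal M(X)$. In particular, both conclusions hold for every $T\in\mathcal M(X)$.*

*Proof* Since $C(T)\in\mathcal S(X)$, the series converges in $\mathcal A(X)$, and $\pi(g(T))=G(\pi(C(T)))$. Lemma 2.5 and Theorem 3.1(a) give the estimate.

If $\operatorname{Re}g\ge0$, then $g_1=(1-g)/(1+g)$ is bounded by one, and $(1+g)(1+g_1)=2$. Hence $I+g(T)$ is invertible and $C(g(T))=g_1(T)\in\mathcal S(X)$. Now apply Lemma 2.4(2). □

The next theorem is a converse to Theorem 3.1(b). Its spaces are subspaces of $L_p$ with $1<p<2$, so they are uniformly smooth and two-uniformly convex.

**Theorem 3.3** *Let $1<p<2$ and $\varepsilon>0$. Let $H_0\ne\{0\}$ be a separable real Hilbert space, and let $\mathcal B$ be a weak\* closed subalgebra of $\mathcal L(H_0)$ containing the identity. There are a closed subspace $X$ of $L_p[0,1]$, which is $(1+\varepsilon)$-isomorphic to $\ell_2$, and an algebra isomorphism $\rho$ of $\mathcal B$ onto $\mathcal A(X)$ such that*

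$$\frac{\|b\|}{1+\varepsilon}\le\|\rho(b)\|_{\mathcal A}\le\frac{\|b\|}{\sqrt{p-1}}\quad\text{for all }b\in\mathcal B.\tag{3.6}$$

*Moreover, $\mathcal A(X)=\mathcal M(X)-\mathcal M(X)$.*

*Proof* Let $H=\ell_2(H_0)$. For $b\in\mathcal L(H_0)$, put $\rho(b)=b\oplus b\oplus\cdots$.

*Step 1. There are closed subspaces $M_1,M_2,\dots$ of $H$ such that*

$$\rho(\mathcal B)=\{S\in\mathcal L(H):SM_n\subset M_n\text{ for all }n\}.\tag{3.7}$$

This is the standard ampliation argument; see [17]. Choose a dense sequence $\{\omega_j\}$ in the preannihilator of $\mathcal B$ in the trace class. Write $\omega_j(b)=(\rho(b)\xi_j\,|\,\eta_j)$ with $\xi_j,\eta_j\in H$. Let $\{M_n\}$ enumerate the subspaces

$$\{y:y_j=0\},\qquad\{y:y_j=y_1\},\qquad\overline{\rho(\mathcal B)\xi_j}\qquad(j\ge1).$$

All are invariant under $\rho(\mathcal B)$. An operator preserving the first family is diagonal. If it also preserves the second, it equals $\rho(b)$ for some $b\in\mathcal L(H_0)$.

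The $j$th subspace in the third family contains $\xi_j$ and is orthogonal to $\eta_j$. If $\rho(b)$ preserves this family too, then $\omega_j(b)=0$ for all $j$. Since $\mathcal B$ is weak\* closed, $b\in\mathcal B$.

*Step 2. Construction of $X$.*

Let $P_n$ be the orthogonal projection onto $M_n^\perp$. Choose $c_n>0$ with $\sum c_n^p\le(1+\varepsilon)^p-1$. Let $X$ be $H$ with the norm

$$\|y\|=\Big(|y|^p+\sum_{n\ge1}c_n^p|P_ny|^p\Big)^{1/p}.$$

Then $|y|\le\|y\|\le(1+\varepsilon)|y|$. The map $y\mapsto(y,c_1P_1y,c_2P_2y,\dots)$ identifies $X$ with a closed subspace of $\ell_p(H)$, and we apply Lemma 2.7 in this identification. The space $\ell_p(H)$ embeds isometrically in $L_p[0,1]$, by using Gaussian sequences on disjoint intervals.

*Step 3. Identification of $\mathcal A(X)$.*

For $b\in\mathcal B$, invariance gives $P_n\rho(b)=P_n\rho(b)P_n$. Hence

$$|\rho(b)y|\le\|b\||y|\qquad\text{and}\qquad|P_n\rho(b)y|\le\|b\||P_ny|.$$

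By Lemma 2.7(1), $\rho(b)\in\mathcal S(X)$ whenever $\|b\|\le\sqrt{p-1}$. This proves the upper bound in (3.6). The lower bound follows from $\|b\|\le(1+\varepsilon)\|\rho(b)\|_{\mathcal L(X)}$.

Conversely, let $S\in\mathcal S(X)$. By Lemma 2.7(2), $P_ny=0$ implies $P_nSy=0$. Thus $S\in\rho(\mathcal B)$ by (3.7), and so $\mathcal A(X)=\rho(\mathcal B)$.

This algebra is closed in $\mathcal L(X)$, so it contains $\mathcal M(X)$ by Lemma 2.4(3). Finally, if $S\in\mathcal S(X)$, then $I\pm S\in\mathcal M(X)$ by Theorem 3.1(c). Hence $S\in\mathcal M(X)-\mathcal M(X)$. □

*Remark 2* The distortion in (3.6) tends to one as $p\uparrow2$ and $\varepsilon\downarrow0$. It cannot always equal one, because no $\mathcal A(X)$ is isometrically isomorphic to the real algebra $\mathbb C\subset\mathcal L(\mathbb R^2)$.

Indeed, suppose that $U\in\mathcal S(X)$ and $U^2=-I$. On a finite-dimensional $U$-invariant subspace, (3.1) shows that $U$ preserves every form $D^2f_i(y)$, so $U$ is skew for each of them. The symmetric form $\Theta=D^3f_i(y)$ then satisfies

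$$\Theta(Uu,v,z)=-\Theta(u,Uv,z)=\Theta(u,v,Uz)=-\Theta(Uu,v,z),$$

and so it vanishes. Thus each $f_i$ is a polynomial of degree at most two, and $f$ is quadratic on the subspace. Any two vectors lie in such a subspace. Therefore $X$ is a Hilbert space and $\mathcal A(X)=\mathcal L(X)$, which is never two-dimensional.

**Theorem 3.4** *Let $X$ be smooth and reflexive, and let $T\in\mathcal M(X)$. Then*

$$X=\ker T\oplus_2\overline{R(T)}\qquad\text{and}\qquad F_J(J-T^*J)=\ker T,$$

*where $\oplus_2$ means that squares of norms add. Conversely, if $X=Y\oplus_2Z$, then $Y=\ker T$ for some $T\in\mathcal M(X)$.*

*Proof* Let $u\in\ker T$, $y\in X$ and $s>0$. The pairs $(u\pm sy,\pm sTy)$ are acute, hence so are $(u\pm sy,\pm Ty)$. Letting $s\downarrow0$, we find that $(u,\pm v)$ is acute for every $v\in\overline{R(T)}$. By (2.1), $\|u+v\|^2=\|u\|^2+\|v\|^2$.

The mean ergodic theorem for the contraction $(I+T)^{-1}$ gives $X=\ker T+\overline{R(T)}$. Now $T^*Jx=0$ means that $x$ minimizes $f$ on $x+\overline{R(T)}$. By the decomposition, this holds exactly when $x\in\ker T$.

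For the converse, let $T$ be the projection onto $Z$ along $Y$. Then $C(T)$ is the complementary projection. It belongs to $\mathcal S(X)$, because $\Phi$ splits over the two summands and $\Phi(z,0)\le\Phi(z,h)$. □

## 4 Application to Lebesgue and Sobolev spaces

Throughout this section, $1<p<\infty$, $p\ne2$, and

$$\kappa_p=\left(\frac{1+\sqrt{p-1}}{1-\sqrt{p-1}}\right)^2.$$

We first exclude unbounded operators, without assuming closedness or a range condition.

**Lemma 4.1** *Let $X$ be a closed subspace of $L_p(\mu)$ containing two nonzero functions with disjoint supports. Then every densely defined linear d-accretive operator $T$ in $X$ is bounded, and so extends to an element of $\mathcal M(X)$.*

*Proof* Otherwise there are $y_n\in D(T)$ with $y_n\to0$ and $\lambda_n=\|Ty_n\|\to\infty$. Put $v_n=Ty_n/\lambda_n$. For $u\in D(T)$, the pairs

$$\big(u\pm y_n,\ \lambda_n^{-1}Tu\pm v_n\big)$$

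are acute. Since $f$ is uniformly continuous on bounded sets, we obtain $\liminf\Delta(0;u,v_n)\ge0$ and $\liminf\Delta(v_n;u,-v_n)\ge0$. By (2.1) and density,

$$\|u+v_n\|^2\to\|u\|^2+1\quad\text{for all }u\in X.\tag{4.1}$$

Take disjointly supported $u_1,u_2\in X$, both of norm $s>0$. A pointwise comparison gives

$$\|u_1+u_2+v_n\|^p+\|v_n\|^p=\|u_1+v_n\|^p+\|u_2+v_n\|^p.$$

By (4.1), $(2^{2/p}s^2+1)^{p/2}+1=2(s^2+1)^{p/2}$ for all $s>0$. Comparing the coefficients of $s^2$ yields $2^{2/p}=2$, a contradiction. □

**Theorem 4.2** *Let $\mu$ be $\sigma$-finite. A densely defined linear operator $T$ in $L_p(\mu)$ is d-accretive if and only if $Tx=wx$ on $D(T)$ for some nonnegative $w\in L_\infty(\mu)$ with*

$$\operatorname{ess\,sup}w\le\kappa_p\operatorname{ess\,inf}w.\tag{4.2}$$

*In particular, every nonzero element of $\mathcal M(L_p(\mu))$ is invertible.*

*Proof* By Lemma 4.1, we may assume that $T\in\mathcal L(L_p)$. Let $p'$ be the conjugate exponent. The duality map of $L_{p'}$ is $J^{-1}$, so $T\in\mathcal M(L_p)$ if and only if $T^*\in\mathcal M(L_{p'})$. Also $\kappa_{p'}=\kappa_p$. We may therefore take $p<2$. Put $\sigma=\sqrt{p-1}$.

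*Step 1. A d-accretive $T$ is a multiplication.*

By Lemmas 2.7(2) and 2.4(3), $Th$ vanishes almost everywhere on $\{h=0\}$. Applying this to $1_Eh$ and $1_{E^c}h$ gives $T(1_Eh)=1_ETh$ for every measurable set $E$.

Choose a strictly positive $h_0\in L_p$ and put $w=Th_0/h_0$. Then $T(1_Eh_0)=w1_Eh_0$, so $|w|\le\|T\|$ almost everywhere. By density, $T$ is multiplication by $w$. Taking $y=0$ in (1.1) shows that $w\ge0$.

*Step 2. Necessity of* (4.2).

Let $w_-$ and $w_+$ be the essential infimum and supremum of $w$. We may suppose that $w_-<w_+$. Take disjoint sets $E_1,E_2$ of finite positive measure. Let $w_j$ be the mean of $w$ on $E_j$, and put $e_j=\mu(E_j)^{-1/p}1_{E_j}$. For $x=e_1+e_2$, $u=u_1e_1+u_2e_2$ and small $|t|$,

$$\langle Tu,J(x+tu)\rangle=\Big(\sum_{j=1}^2(1+tu_j)^p\Big)^{2/p-1}\sum_{j=1}^2w_ju_j(1+tu_j)^{p-1}.$$

By (1.1), this function of $t$ is nondecreasing. Its derivative at zero is

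$$2^{2/p-2}\big[p(w_1u_1^2+w_2u_2^2)+(2-p)(w_1+w_2)u_1u_2\big].\tag{4.3}$$

Since this is nonnegative for all real $u_1,u_2$, we have $(2-p)(w_1+w_2)\le2p\sqrt{w_1w_2}$. Choose the sets so that $w_1\to w_-$ and $w_2\to w_+$. Rearranging the limit gives

$$\sqrt{w_+}-\sqrt{w_-}\le\sigma\big(\sqrt{w_+}+\sqrt{w_-}\big),$$

which is (4.2).

*Step 3. Sufficiency.*

Suppose that $w\neq0$ satisfies (4.2). After multiplying $w$ by a positive constant, we have

$$\frac{1-\sigma}{1+\sigma}\le w\le\frac{1+\sigma}{1-\sigma},\qquad\text{that is,}\qquad\Big|\frac{1-w}{1+w}\Big|\le\sigma.$$

Lemma 2.7(1) gives $C(T)\in\mathcal S(L_p)$, and Lemma 2.4(2) completes the proof. □

**Theorem 4.3** *Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, connected and open, and let $m\ge1$ be an integer. Equip $X=W_p^m(\Omega)$ with the norm $\big(\sum_{|\alpha|\le m}\|D^\alpha h\|_p^p\big)^{1/p}$. A densely defined linear operator in $X$ is d-accretive if and only if it is a restriction of $\lambda I$ for some $\lambda\ge0$.*

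*Proof* The map $h\mapsto(D^\alpha h)_{|\alpha|\le m}$ identifies $X$ with a closed subspace of an $L_p$ space. By Lemmas 4.1 and 2.4(3), it suffices to show that every $S\in\mathcal S(X)$ is scalar.

*Step 1. For $h\in X$, the following hold:*

(i) if $h$ vanishes almost everywhere on an open set $O\subset\Omega$, so does $Sh$;

(ii) if $\partial_j^mh=0$, then $\partial_j^mSh=0$.

For $p<2$, both follow from Lemma 2.7(2). For $p>2$, we apply Lemma 2.8, in which now

$$Q_x(h)=\sum_{|\alpha|\le m}\int_\Omega|D^\alpha x|^{p-2}|D^\alpha h|^2.$$

Letting $x$ run through $C_c^\infty(O)$ gives (i). For (ii), take $x_n(t)=n^{-m}\sin(nt_j)$. The weights $|D^\alpha x_n|^{p-2}$ tend uniformly to zero unless $D^\alpha=\partial_j^m$. In that case they converge weak\* in $L_\infty$ to a positive constant. Since $L_p(\Omega)\subset L_2(\Omega)$, we may pass to the limit and obtain $\|\partial_j^mSh\|_2^2\le(p-1)\|\partial_j^mh\|_2^2$.

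*Step 2. With $w=S1$, we have $Sh=wh$ for all $h\in C^\infty(\Omega)\cap X$.*

Fix $s\in\Omega$ and put $u=h-h(s)$. For small $r$, choose $\chi_r\in C_c^\infty(B(s,2r))$ equal to one on $B(s,r)$, with $D^\beta\chi_r=O(r^{-|\beta|})$. Since $u=O(r)$ on $B(s,2r)$, Leibniz's rule gives $\|\chi_ru\|=O(r^{1-m+d/p})$.

By (i), $S(\chi_ru)$ is supported in $B(s,2r)$ and equals $Su$ on $B(s,r)$. Applying Friedrichs' inequality $m$ times, we get

$$\|Sh-h(s)w\|_{L_p(B(s,r))}\le\|S(\chi_ru)\|_p\le(4r)^m\|S(\chi_ru)\|=O(r^{1+d/p}).$$

Hence $(Sh)(s)=h(s)w(s)$ whenever $s$ is a Lebesgue point of both $Sh$ and $w$.

*Step 3. The function $w$ is constant.*

By (ii) and Step 2, for $0\le l<m$,

$$0=\partial_j^m(t_j^lw)=\sum_{i=0}^l\binom mi\frac{l!}{(l-i)!}\,t_j^{l-i}\,\partial_j^{m-i}w.$$

Induction on $l$ gives $\partial_j^{m-l}w=0$. In particular, $\partial_jw=0$ for every $j$, so $w$ is constant on the connected set $\Omega$. Since $C^\infty(\Omega)\cap X$ is dense in $X$ [18], the operator $S$ is scalar. □

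## 5 Numerical example

Theorem 4.2 decides the monotonicity of every bounded weighted duality map on $L_p(\mu)$, $p\neq2$. Some values of the largest admissible ratio of the weight are listed below.

| $p$ | $1.01$ | $1.04$ | $1.25$ | $1.5$ | $3$ | $5$ | $10$ |
|---|---|---|---|---|---|---|---|
| $\kappa_p$ | $121/81$ | $9/4$ | $9$ | $17+12\sqrt2$ | $17+12\sqrt2$ | $9$ | $4$ |

*Example 1* Consider the map (1.2) on $L_p[0,1]$. By homogeneity, it is monotone on the unit ball exactly when it is monotone on the whole space. It is plainly monotone for $p=2$. For $p\ne2$, condition (4.2) reads $\kappa_p\ge2$, or $3|p-2|\le2\sqrt2\,p$. Thus $J-B$ is $J$-pseudo-contractive if and only if

$$18-12\sqrt2\le p\le18+12\sqrt2.$$

The endpoints are approximately $1.0294$ and $34.9706$.

For a direct check at $p=1.01$, take $E_1=[0,0.1]$, $E_2=[0.9,1]$ and $(u_1,u_2)=(4,-3)$. Then $w_1=1.05$ and $w_2=1.95$, and the bracket in (4.3) equals

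$$34.6935-35.64=-0.9465.$$

The monotonicity asserted in [6, Example 1] therefore fails for $1<p<18-12\sqrt2$ and holds in the rest of the range considered there. That includes the value $p=2$ used in its implementation.

*Remark 3* The results compare with earlier work as follows.

(a) Replacing one summand at a time in a Gaussian sum shows that $\mathcal S(X)$ is $\gamma$-bounded with constant one. For $\gamma$-bounded families on complex spaces, [9, Theorem 1.3.2] already provides a Hilbert space representation up to constants. Theorem 3.1 is isometric, which is what gives the constant one in Corollary 3.2 and the exact description of d-accretivity.

(b) By [8], von Neumann's inequality cannot hold for all contractions of a non-Hilbert complex Banach space. Corollary 3.2 shows that the real-coefficient inequality holds in every smooth real space for the Cayley transforms of linear m-d-accretive operators. By Theorem 3.3, these transforms can span an isomorphic copy of any unital weak\* closed algebra on a separable real Hilbert space.

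(c) Condition (4.2) is numerically the condition of Theorem 1.1. That theorem concerns a given symmetric matrix on Euclidean space. Theorem 4.2 concerns the normalized duality map of $L_p$, and in it both the boundedness and the diagonal form of the operator are conclusions.

## 6 Conclusion

In a smooth real Banach space, the resolvents of the bounded linear operators that keep $J$ monotone span an operator algebra, and these operators satisfy von Neumann's inequality. For separable reflexive spaces, the algebras that occur are, up to arbitrarily small distortion, all unital weak\* closed algebras on separable real Hilbert spaces.

The classical spaces admit few such operators when $1<p<\infty$ and $p\ne2$. On $\sigma$-finite $L_p$ spaces, only the multiplications satisfying (4.2) remain. On the Sobolev spaces of Theorem 4.3, only the nonnegative scalars remain. In either case, a $J$-pseudo-contractive map $J-T^*J$, with $T$ bounded, linear and nonzero, has zero as its only $J$-fixed point.

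## References

1. Browder, F.E.: Nonlinear mappings of nonexpansive and accretive type in Banach spaces. Bull. Am. Math. Soc. **73**, 875–882 (1967)
2. Kato, T.: Nonlinear semigroups and evolution equations. J. Math. Soc. Jpn. **19**, 508–520 (1967)
3. Alber, Ya., Reich, S.: An iterative method for solving a class of nonlinear operator equations in Banach spaces. Panam. Math. J. **4**(2), 39–54 (1994)
4. Zegeye, H.: Strong convergence theorems for maximal monotone mappings in Banach spaces. J. Math. Anal. Appl. **343**, 663–671 (2008)
5. Chidume, C.E., Idu, K.O.: Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems. Fixed Point Theory Appl. **2016**, 97 (2016)
6. Bello, A.U., Nnakwe, M.O.: An algorithm for approximating a common solution of some nonlinear problems in Banach spaces with an application. Adv. Differ. Equ. **2021**, 109 (2021)
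7. von Neumann, J.: Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math. Nachr. **4**, 258–281 (1951)
8. Foiaş, C.: Sur certains théorèmes de J. von Neumann concernant les ensembles spectraux. Acta Sci. Math. (Szeged) **18**, 15–20 (1957)
9. Kalton, N.J., Lorist, E., Weis, L.: Euclidean structures and operator theory in Banach spaces. Mem. Am. Math. Soc. **288** (2023). arXiv:1912.09347
10. Cialdea, A., Maz'ya, V.: Criteria for the $L^p$-dissipativity of systems of second order differential equations. Ric. Mat. **55**, 233–265 (2006). arXiv:math/0602382
11. Alfsen, E.M., Effros, E.G.: Structure in real Banach spaces. I, II. Ann. Math. **96**, 98–173 (1972)
12. Blecher, D.P., Effros, E.G., Zarikian, V.: One-sided $M$-ideals and multipliers in operator spaces, I. Pac. J. Math. **206**, 287–319 (2002)
13. Bonami, A.: Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier **20**(2), 335–402 (1970)
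14. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
15. Borchard, N., Wachsmuth, G.: Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686 (2025)
16. Simon, B.: A canonical decomposition for quadratic forms with applications to monotone convergence theorems. J. Funct. Anal. **28**, 377–385 (1978)
17. Conway, J.B.: A Course in Operator Theory. American Mathematical Society, Providence (2000)
18. Meyers, N.G., Serrin, J.: $H=W$. Proc. Natl. Acad. Sci. USA **51**, 1055–1056 (1964)
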